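# Each View Removes One Order of Noise: Minimax Multi-View Manifold Learning with Unknown Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor fusion rests on the expectation that more views give a more accurate picture of a latent manifold, yet existing guarantees for nonlinear views do not improve as views are added. We determine the gain. Consider $K$ unknown embeddings of a common manifold, observed with unknown, anisotropic, signal-dependent noise that has conditional mean zero. If one view has noise level $\sigma$, the minimax error for the clean law, in a smooth weak norm, and for its diffusion spectra is $n^{-1/2}+\sigma^{K}$. This holds even when the noise in the other views is as large as the signal. If two or more views have level $\sigma$, the error is $n^{-1/2}+\sigma^{K+1}$ for $K\ge3$, but remains $n^{-1/2}+\sigma^2$ for $K=2$. The upper bounds cover Laplace–Beltrami spectra and extend to high-dimensional views with vanishing signal-to-noise ratio. For analytic manifolds at a small fixed noise level, the error decays exponentially in $K$, and order $\log n$ views are necessary and sufficient for a polynomial rate.

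## 1. Introduction

A system observed by several sensors produces several paired point clouds, called *views*. In the common manifold model [6, 20], each view is a nonlinear image of one latent manifold $\mathcal M$. A sample consists of

$$
Y_\ell=X_\ell+\xi_\ell,\qquad X_\ell=\iota_\ell(Z)\in\mathbb R^{p_\ell},\qquad 1\le \ell\le K. \tag{1.1}
$$

The manifold, the law of $Z\in\mathcal M$, the embeddings $\iota_\ell$ and the noise distributions are all unknown. Many views are collected in the hope that they will correct one another's noise. How far they can do so is a basic question about sensor fusion.

Kernel methods for (1.1) include alternating diffusion [17, 20], multiview diffusion maps [19], and the use of one view as an instrument for another [1]. Two-view methods under high-dimensional noise are analyzed in [7]. For general $K$, Ding, Shen and Wu [6] introduced the algorithm GRAB-MDM and proved that it is robust when the signal-to-noise ratio (SNR) of every view diverges. Their error bound is of first order in the largest noise level and does not improve with $K$. They leave open how each view benefits from the others. One may instead concatenate the views and fit a manifold, which gives error $\sigma^2$ under isotropic Gaussian noise of level $\sigma$ [18]. When the noise is independent of the signal, deconvolution recovers the support at logarithmic rates [2, 13].

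The closest results come from the literature on measurement error. Hu and Schennach [16] obtain exact identification from three measurements under injectivity conditions on the noise kernels. Evdokimov and Zeleneev [9] avoid such conditions by a small-noise expansion, in the tradition of [4]. For scalar regression with an instrument, and a noise density that is smooth in the signal, they reduce the bias to $\sigma^3$, or to $\sigma^4$ when the noise has no skewness. Higher orders are available in parametric moment models with classical errors [10]. When the views are replicates of one quantity, their products estimate its moments without bias [15, 21]. We borrow both the expansion and the products. The difficulty in (1.1) is that the views are related by unknown nonlinear maps, which must be learned from the same noisy data.

In this paper, we find the minimax error for every $K$. Apart from a tail bound, we assume only that each noise vector has mean zero given the latent point and the other views. For the law of $(X_1,\dots,X_K)$ and the eigenvalues of the associated weighted Laplacians, the answer is as follows.

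| Noise levels | Number of views | Minimax error |
|---|---|---|
| one view at level $\sigma$, the others of order one | $K\ge2$ | $n^{-1/2}+\sigma^{K}$ |
| two or more views at level $\sigma$ | $K\ge3$ | $n^{-1/2}+\sigma^{K+1}$ |
| both views at level $\sigma$ | $K=2$ | $n^{-1/2}+\sigma^{2}$ |

Thus an additional view removes one power of $\sigma$ even if its own noise does not vanish. By comparison, averaging $K$ identical views only reduces the bias from $\sigma^2$ to $\sigma^2/K$. The exponent $3$ in [9] is a scalar counterpart of the case $K=3$ in the first row. To our knowledge, the growth of the exponent with $K$ and the matching lower bounds are new.

We also show that high ambient dimensions add only $\max_\ell (n\,\mathsf{SNR}_\ell)^{-1}$ to the error. Finally, a separate argument with constants uniform in $K$ gives exponential decay in $K$ at a fixed noise level. These results are statistical: our estimators contain a nonconvex fitting step, and we do not claim that they are computationally efficient.

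Section 2 describes the estimator, and Section 3 the model. Section 4 contains the upper and lower bounds. Section 5 treats high dimensions and growing $K$. All proofs are in the appendices.

We use the following notation. A vector $y=(y_1,\dots,y_K)$ has one block for each view, and $y^\alpha$ is a monomial in its coordinates. A function is *multi-affine* in a set of views if it is affine in each of those blocks separately. We write $\nu F=\int F\,d\nu$, $P_n$ for the empirical measure of $n$ independent copies of $Y$, $d_H$ for the Hausdorff distance, and $S^+$ for the pseudoinverse. Constants $c,C>0$ may change from line to line. They never depend on $n$, $\sigma$ or $p_\ell$.

## 2. The proposed algorithm

Until Section 5, every view lies in $\mathbb R^r$ with $r$ fixed. We call the law $\nu$ of $X=(X_1,\dots,X_K)$ the *clean law*. Its support $\Gamma\subset\mathbb R^{rK}$ is a $d$-dimensional manifold. It determines each $\Gamma_\ell=\iota_\ell(\mathcal M)$ and all the maps between views.

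The algorithm is given a class $\mathcal C$ of clean laws, with a geometric constant $L$ (Assumption 3.1 below). It is also told that the first $j$ views are the accurate ones, where $j\in\{1,2\}$. Throughout, we assume $K\ge j+1$, set

$$
\kappa=K+j-1,
$$

and fix an integer $m\ge 2K+r+1$.

### 2.1. Cross-view correction of a test function

Suppose for the moment that $\Gamma$ is known. Given $F\in C^m(\mathbb R^{rK})$, we construct a function whose mean under the noisy law is close to $\nu F$.

Write $\bar\xi=(\xi_1,\dots,\xi_j,0,\dots,0)$. Call a monomial in $\bar\xi$ *centered* if it has degree exactly one in some block. Such monomials will have conditional mean zero. Let $\mathcal H_k$ be the span of the other monomials of degree $k$. For a smooth function $G$, let $[G]_k(x)\in\mathcal H_k$ be the degree-$k$ Taylor term of $\bar\xi\mapsto G(x+\bar\xi)$, with the centered monomials deleted.

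For $x\in\Gamma$, let $\Lambda_\ell:\mathbb R^r\to T_x\Gamma$ be the pseudoinverse of the block projection $u\mapsto u_\ell$ on $T_x\Gamma$. Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ on $\mathbb R^{rK}$ that are multi-affine in the views $\ell>j$. Define $S_k(x):\mathcal P_k\to\mathcal H_k$ by sending $P$ to $P(\bar\xi-\Lambda_1\xi_1)$ and deleting the centered monomials. The exponent $\kappa$ comes from the following algebraic fact.

**Lemma 2.1.** *The map $S_k(x)$ is onto for $2\le k\le\kappa-1$.*

For $y_1$ near $\Gamma_1$, let $a(y)\in\Gamma$ be the point whose first block is nearest to $y_1$. Define recursively

$$
\begin{aligned}
G_1(y)&=F(a(y))+DF(a(y))\,(y-a(y)),\\
P_k(x;\cdot)&=-S_k(x)^+[G_{k-1}]_k(x),\\
G_k(y)&=G_{k-1}(y)+P_k\big(a(y);\,y-a(y)\big).
\end{aligned}\tag{2.1}
$$

The corrected test function is $T_\Gamma F(y)=\chi(y_1)\,G_{\kappa-1}(y)$. Here $\chi$ is a fixed smooth function of the distance to $\Gamma_1$, equal to one up to $L^{-3}/4$ and to zero beyond $L^{-3}/2$.

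**Remark 2.2.** Take three identical scalar views, $j=1$ and $F=F(x_1)$. Then (2.1) gives

$$
F(y_1)-\tfrac12F''(y_1)(y_2-y_1)(y_3-y_1).
$$

The product of differences is Grubbs' three-instrument estimate of the noise variance [14]. In general, $T_\Gamma F$ never multiplies an inaccurate view by itself. The same principle motivates the vanishing diagonal blocks of the kernel in [6, 19].

### 2.2. The iteration

Since $\Gamma$ is unknown, we alternate between correction and fitting. Let $\mathcal G$ consist of the functions $g(y_1)y^\alpha$ with $|\alpha|\le1$, $\|g\|_{C^m}\le1$ and $\operatorname{supp}g\subset B(0,L+1)$.

> **Algorithm 1.**
>
> 1. Choose $\hat\nu_0\in\mathcal C$ to minimize $\sup_{G\in\mathcal G}|P_nG-\hat\nu_0G|$.
> 2. Given $\hat\nu_t$ with support $\hat\Gamma^t$, choose $\hat\nu_{t+1}\in\mathcal C$ to minimize
> $$\sup_{\|F\|_{C^m}\le1}\big|P_nT_{\hat\Gamma^t}F-\hat\nu_{t+1}F\big|.$$
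> 3. After $N=\kappa(m+d+1)$ iterations, output $\hat\nu=\hat\nu_N$ and its support $\hat\Gamma$.

For measurability, each minimization is carried out to within $n^{-1/2}$ over a fixed countable dense subset of $\mathcal C$. The algorithm uses no bandwidth and does not need the value of $\sigma$.

## 3. The common manifold model and limiting operators

### 3.1. The model and basic definitions

The first assumption is a quantitative form of the model in [6].

**Assumption 3.1.** Fix constants $L\ge1$ and $(L_k)_{k\ge0}$. The class $\mathcal C$ consists of the probability measures $\nu=\varrho\,dV$ on closed, connected, smooth $d$-dimensional submanifolds $\Gamma\subset\mathbb R^{rK}$ with the following properties.

(a) $\Gamma\subset B(0,L)$, the reach of $\Gamma$ is at least $1/L$, and $\varrho\ge1/L$.

(b) The $k$-th covariant derivatives of $\varrho$ and of the second fundamental form are bounded by $L_k$.

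(c) $|x_\ell-x'_\ell|\ge|x-x'|/L$ for all $x,x'\in\Gamma$ and all $\ell$.

**Assumption 3.2.** For every $\ell$, there is $\sigma_\ell\le L$ such that

$$
\mathbb E\big[\xi_\ell\mid X,(\xi_k)_{k\ne\ell}\big]=0,\qquad
\mathbb E\,e^{\langle v,\xi_\ell\rangle}\le e^{\sigma_\ell^2|v|^2/2}\quad\text{for all }v. \tag{3.1}
$$

For $\sigma\le1$, let $\mathfrak P_j(\sigma)$ be the set of models satisfying both assumptions with $\sigma_1,\dots,\sigma_j\le\sigma$.

Independent centered sub-Gaussian noise satisfies (3.1). So does noise whose covariance and shape depend arbitrarily on the latent point, and noise whose magnitude is correlated across views.

### 3.2. The limiting operators

We compare clean laws in the norm

$$
\|\nu-\nu'\|_*=\sup\{|\nu F-\nu'F|:\ \|F\|_{C^m}\le1\}.
$$

This norm controls two families of spectra. First, let $\varrho_\ell$ be the density of $X_\ell$ on $\Gamma_\ell$, and put

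$$
\mathcal L_{\ell,\beta}=-\varrho_\ell^{-\beta}\operatorname{div}(\varrho_\ell^\beta\nabla).
$$

This is the limit of $\alpha$-normalized diffusion maps when $\beta=2-2\alpha$ [5], and the Laplace–Beltrami operator when $\beta=0$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$.

Second, let $\mathsf k_\ell(x,z)$ be a fixed smooth positive function of $|x_\ell-z_\ell|^2$, and put $W_{\ell\ell'}(x,z)=\int\mathsf k_\ell(x,w)\mathsf k_{\ell'}(w,z)\,d\nu(w)$. The clean GRAB-MDM operator of [6] is

$$
[\Omega f]_\ell(x)=\frac1{D_\ell(x)}\sum_{\ell'\ne\ell}\int W_{\ell\ell'}(x,z)f_{\ell'}(z)\,d\nu(z), \tag{3.2}
$$

where $D_\ell$ is chosen so that $\Omega1=1$. It is compact and self-adjoint on $\bigoplus_\ell L^2(D_\ell\nu)$. We list its positive eigenvalues $\lambda_k(\Omega)$ in decreasing order, padded with zeros if necessary. A hat denotes an operator built from $\hat\nu$.

## 4. Asymptotic analysis

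In this section, constants may depend on $K$, $m$, the class $\mathcal C$ and the quantity being estimated.

### 4.1. Bias analysis

**Theorem 4.1.** *Consider a model in $\mathfrak P_j(\sigma)$. Let $\Gamma'$ be the support of any member of $\mathcal C$, and put $\delta=d_H(\Gamma,\Gamma')$. Then*

$$
\big|\mathbb E\,T_{\Gamma'}F(Y)-\nu F\big|\le C\|F\|_{C^m}\,(\sigma^\kappa+\sigma^2\delta+\delta^2).
$$

The error of the pilot manifold enters only through $\sigma^2\delta+\delta^2$. This is a form of Neyman orthogonality [3], and it makes each iteration of Algorithm 1 improve on the last.

### 4.2. Variance analysis and convergence rates

**Theorem 4.2.** *Put $e_n=\sigma^\kappa+n^{-1/2}$. The following bounds hold uniformly over $\mathfrak P_j(\sigma)$.*

(i) $\mathbb E\|\hat\nu-\nu\|_*\le Ce_n$.

(ii) *For fixed $k,\ell,\beta$ and $\tau>0$,*

$$
\mathbb E\big|\lambda_k(\hat{\mathcal L}_{\ell,\beta})-\lambda_k(\mathcal L_{\ell,\beta})\big|
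+\mathbb E\big|\lambda_k(\hat\Omega)\vee\tau-\lambda_k(\Omega)\vee\tau\big|\le Ce_n .
$$

(iii) *For every $\theta\in(0,1)$, $\ \mathbb E\,d_H(\hat\Gamma,\Gamma)\le C_\theta\, e_n^\theta$.*

The parametric rate therefore holds whenever $\sigma\le n^{-1/(2\kappa)}$. With two accurate sensors, the tolerated noise level is $n^{-1/4}$ for two views, $n^{-1/8}$ for three, and $n^{-1/20}$ for nine.

### 4.3. Optimality

The term $\sigma^\kappa$ cannot be removed even with infinitely many samples. Call two models *indistinguishable* if $Y$ has the same law under both.

**Theorem 4.3.** *Let $r\ge2d+1$, let the constants in Assumption 3.1 be sufficiently large, and let $\sigma$ be sufficiently small. For each statement below, there is an indistinguishable pair in $\mathfrak P_j(\sigma)$ whose noise vectors are bounded and independent given $X$.*

(a) *Given $\beta\neq0$, the values of $\lambda_1(\mathcal L_{K,\beta})$ differ by at least $c\sigma^\kappa$, and $\|\nu-\nu'\|_*\ge c\sigma^\kappa$.*

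(b) *If $d\ge\kappa$, the values of $\lambda_1(\mathcal L_{K,0})$ differ by at least $c\sigma^\kappa$, and $d_H(\Gamma_K,\Gamma_K')\ge c\sigma^\kappa$. In every dimension, the same holds with $\sigma^{2\kappa-2}$ in place of $\sigma^\kappa$.*

*If $j=2$ or $K=2$, all $K$ noise vectors can be taken to be bounded by $\sigma$.*

**Corollary 4.4.** *Under these conditions, the minimax risks for $\nu$ in $\|\cdot\|_*$, and for $\lambda_1(\mathcal L_{K,\beta})$ with $\beta\ne0$, have the orders listed in Section 1.*

**Remark 4.5.** For $K\ge3$ and general levels $\sigma_1\le\dots\le\sigma_K$, the noise term of the minimax risk lies between $\sigma_1^{K+1}$ and $\min(\sigma_1^K,\sigma_2^{K+1})$, up to constants. We do not determine it at intermediate levels. Nor do we determine the exact exponent for purely geometric quantities when $d<\kappa$. It lies between $\kappa$ and $2\kappa-2$. The lower bounds use signal-dependent noise, so they do not contradict identification under the stronger hypotheses of [2, 16].

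## 5. Robustness to high-dimensional and non-vanishing noise

### 5.1. High-dimensional views

Now let the dimensions $p_\ell$ be arbitrary. As in [6], suppose that the unknown linear span $V_\ell$ of $\Gamma_\ell$ has dimension at most $r$. Assume $\mathbb E\langle v,X_\ell\rangle^2\ge1/L$ for unit vectors $v\in V_\ell$. Assume also that $\nu\in\mathcal C$ once each $V_\ell$ is identified with a subspace of $\mathbb R^r$. The SNR of view $\ell$ is then of order $(p_\ell\sigma_\ell^2)^{-1}$.

**Theorem 5.1.** *Suppose Assumption 3.2 holds with $\sigma_1,\dots,\sigma_j\le\sigma$. If $j=1$, suppose also that $p_1\le r$. There are a constant $r'$ and an estimator $\hat\nu$, a law on $\mathbb R^{r'K}$, such that*

$$
\mathbb E\inf_O\|\hat\nu-O_*\nu\|_*\le C\Big(\sigma^\kappa+n^{-1/2}+\max_\ell\frac{p_\ell\sigma_\ell^2}{n}\Big).
$$

*Here $m\ge2K+r'+1$, and $O$ ranges over blockwise linear isometries $V_\ell\to\mathbb R^{r'}$. The eigenvalue errors in Theorem 4.2(ii) obey the same bound.*

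The rate of Theorem 4.2 is thus unchanged as long as every SNR is at least $n^{-1/2}$. The guarantee in [6], which concerns the sample transition matrix, requires every SNR to diverge.

### 5.2. Many views at a fixed noise level

The constants above depend on $K$. To let $K$ grow, we assume analyticity, with bounds that are uniform over the views.

**Assumption 5.2.** Let $\Gamma=\operatorname{supp}\nu\subset\mathbb R^{rK}$. The following hold for all $x,x'\in\Gamma$ and all views $k,\ell$.

(a) $|x_\ell-x'_\ell|\le L|x_k-x'_k|$, and $\nu\{y:|y_\ell-x_\ell|\le s\}\ge s^d/L$ for $s\le1$.

(b) There is a chart $\gamma$ at $x$, holomorphic on the polydisc of radius $1/L$ in $\mathbb C^d$, that maps real points into $\Gamma$. It satisfies $\gamma(0)=x$, $|\gamma_\ell|\le L$ and $|D\gamma_\ell(0)u|\ge|u|/L$. If $|x'_\ell-x_\ell|<L^{-2}$, then $x'=\gamma(t)$ for a real $t$ with $|t|\le L|x_\ell'-x_\ell|$.

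(c) The first condition in (3.1) holds, $|\xi_1|,|\xi_2|\le\sigma$, and $|\xi_\ell|\le L$.

Let $R_{n,K}$ be the minimax Hausdorff risk for any one of the manifolds $\Gamma_\ell$ over this class.

**Theorem 5.3.** *There are $\sigma_0,c,C>0$, depending only on $d,r,L$, such that for $0<\sigma\le\sigma_0$, all $K\ge2$ and all $n$,*

$$
R_{n,K}\le C\,(e^{-cK}+n^{-c}).
$$

*If $r\ge2d+1$ and $L$ is sufficiently large, then also $R_{n,K}\ge e^{-CK/\sigma}$ for every $n$.*

At a fixed noise level, the error remaining with unlimited samples is therefore $e^{-\Theta(K)}$. A polynomial rate in $n$ is attainable exactly when $K$ is at least of order $\log n$.

## Appendix A. Some technical preparation

A family of functions is *uniformly smooth* if each $C^k$ norm is bounded in terms of the class constants. By Federer's criterion [11, Theorem 4.18], a closed submanifold has reach at least $\rho$ if and only if $\operatorname{dist}(x'-x,T_x)\le|x'-x|^2/(2\rho)$ for all its points $x,x'$. Assumption 3.1 therefore gives $\operatorname{reach}(\Gamma_\ell)\ge L^{-3}$. The nearest-point projections, restricted to half the reach, and the inverses $\Gamma_\ell\to\Gamma$ are uniformly smooth. Also $\nu(B(x,s))\ge cs^d$ for $x\in\Gamma$ and $s\le1$.

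**Lemma A.1.** *If $G$ has polynomial growth and is multi-affine in the views $\ell>j$, then $\mathbb EG(Y)=\mathbb EG(X+\bar\xi)$.*

*Proof.* Remove $\xi_K,\dots,\xi_{j+1}$ one at a time, each time conditioning on $X$ and the other noise vectors. ∎

**Lemma A.2.** *Let $\nu,\nu'\in\mathcal C$.*

(i) *If $|\nu G-\nu'G|\le\eta$ for all $G\in\mathcal G$, then $d_H(\Gamma,\Gamma')\le C\eta^{1/(m+d+1)}$.*

(ii) *If $\eta=\|\nu-\nu'\|_*$ is sufficiently small, then $\nu'$ is the image of a measure $(\varrho+q)\,dV$ on $\Gamma$ under $x\mapsto x+h(x)$, where $h$ is a normal field. For all smooth $\psi$, all $k$ and all $\theta\in(0,1)$,*

$$
\Big|\int_\Gamma\langle\psi,(h,q)\rangle\, dV\Big|\le C\eta\|\psi\|_{C^m},\qquad
\|(h,q)\|_{C^k}\le C_{k,\theta}\,\eta^\theta. \tag{A.1}
$$

*In particular, $d_H(\Gamma,\Gamma')\le C_\theta\|\nu-\nu'\|_*^\theta$ for all $\nu,\nu'\in\mathcal C$.*

*Proof.* (i) Put $s=(C_1\eta)^{1/(m+d+1)}$ with $C_1$ large. We may assume $s\le1$. Fix $x\in\Gamma$. Take $g\ge0$ supported in $B(x_1,s)$, equal to one on $B(x_1,s/2)$, with $\|g\|_{C^m}\le Cs^{-m}$. Then $\nu g\ge cs^d$.

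Replacing $\nu$ by $\nu'$ changes the integrals of $g(y_1)$ and $g(y_1)(y-x)$ by at most $Cs^{d+1}/C_1$. Hence $g\nu'$ is nonzero, and its barycenter is within $Cs$ of $x$. Its support has diameter at most $2Ls$ by Assumption 3.1(c), so $\operatorname{dist}(x,\Gamma')\le Cs$. Now exchange the two laws.

(ii) By (i), $\delta=d_H(\Gamma,\Gamma')$ is small. Federer's criterion, applied to chords of length $\sqrt\delta$, shows that tangent planes at points within distance $\delta$ make an angle $O(\sqrt\delta)$. The nearest-point projection $\pi$ onto $\Gamma$ is therefore a local diffeomorphism on $\Gamma'$. It is injective because a short chord of $\Gamma'$ is nearly tangent, and it is onto by connectedness. This defines uniformly smooth $h$ and $q$, with $\varrho+q\ge c$.

Test $\nu'-\nu$ against cutoffs of

$$
\psi_2(\pi y)\qquad\text{and}\qquad \frac{\langle\psi_1(\pi y),\,y-\pi y\rangle}{(\varrho+q)(\pi y)}.
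$$

The results are $\int\psi_2\,q\,dV$ and $\int\langle\psi_1,h\rangle\, dV$. This proves the first bound in (A.1).

Since $(h,q)$ is uniformly smooth, Sobolev interpolation gives $\|(h,q)\|_{C^k}\le C\|(h,q)\|_{L^2}^{\theta'}$ for every $\theta'<1$. Taking $\psi=(h,q)$ yields $\|(h,q)\|_{L^2}^{2-\theta'}\le C\eta$. The second bound follows by taking $\theta'$ close to one. ∎

**Lemma A.3.** *The functionals $\lambda_k(\mathcal L_{\ell,\beta})$ and $\lambda_k(\Omega)\vee\tau$ are Lipschitz on $(\mathcal C,\|\cdot\|_*)$.*

*Proof.* Both are bounded on $\mathcal C$, so we may assume that $\eta=\|\nu-\nu'\|_*$ is small.

Pull back the energy and mass forms of $\mathcal L'_{\ell,\beta}$ to $\Gamma$ by $x\mapsto(x+h(x))_\ell$. Their coefficients are uniformly smooth functions of $(x,h,Dh,q)$. At $(h,Dh,q)=0$ they equal the coefficients for $\mathcal L_{\ell,\beta}$. Let $f$ be a unit vector in the span of the first $k+1$ eigenfunctions of $\mathcal L_{\ell,\beta}$. By elliptic regularity, $f$ is uniformly smooth.

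Evaluate both forms at $f$ and expand in $(h,Dh,q)$. The linear terms are $O(\eta)$, by integration by parts and the first bound in (A.1). The remainders are $O(\eta)$, by the second bound with $\theta=1/2$. The min–max principle gives $\lambda_k'\le\lambda_k+C\eta$. The reverse inequality follows by symmetry.

Suppose next that $\lambda_k(\Omega)\ge\tau$. A unit vector $f$ in the span of the corresponding leading eigenfunctions equals $\Omega g$ with $\|g\|\le1/\tau$. Formula (3.2) extends $f$, linearly in $f$, to a uniformly smooth function on $B(0,L+1)$. The numerator and denominator of its Rayleigh quotient are integrals of uniformly smooth functions against $\nu^{\otimes3}$. Each changes by $O(\eta)$ when $\nu$ is replaced by $\nu'$. Hence $\lambda_k(\Omega')\ge\lambda_k(\Omega)-C\eta$, and symmetry finishes the proof. ∎

## Appendix B. Proofs of results in Sections 2 and 4

### B.1. Proof of Lemma 2.1

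Put $u=\Lambda_1\xi_1$ and $\zeta=\bar\xi-u$. Let $\mathcal R$ be the span of the centered monomials of degree $k$ and the polynomials $P(\zeta)$ with $P\in\mathcal P_k$. We must show that $\mathcal R$ contains every form of degree $k$ in $\bar\xi$.

For each $\ell>j$ we have $\zeta_\ell=-u_\ell$, and so $u=-\Lambda_\ell\zeta_\ell$. Each of these $K-j$ views can supply one factor of $u$. Consequently,

$$
\mathcal R\text{ contains every degree-}k\text{ form in }(u,\zeta_1,\dots,\zeta_j)\text{ of degree at most }K-j\text{ in }u. \tag{B.1}
$$

Since $\xi_1=u_1+\zeta_1$, this settles the case $j=1$, where $k\le K-1$.

Let $j=2$, so that $K\ge3$ and $k\le K$. Put

$$
v=\Lambda_2\xi_2,\qquad w=v-u=\Lambda_2\zeta_2,\qquad z=\xi_2-v_2=\zeta_2-w_2 .
$$

The pair $(u,\zeta_1)$ is linear in $\xi_1$, and $(v,z)$ is linear in $\xi_2$. The pair $(w,z)$ is linear in $\zeta_2$, and $\bar\xi$ is linear in $(u,w,\zeta_1,z)$. By (B.1), it remains to treat forms in $(u,w,\zeta_1,z)$ of degree $K-1$ or $K$ in $u$. Write $\equiv$ for equality modulo $\mathcal R$. Let $A$ be a form of degree $K-1$.

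If $k=K-1$, Euler's identity gives

$$
(K-1)A(u)=DA(u)v-DA(u)w\equiv0,
$$

because the first term is linear in $\xi_2$ and the second is covered by (B.1).

If $k=K$, then for every linear functional $\varphi$,

$$
A(u)\varphi(z)\equiv0,\qquad A(u)\varphi(\zeta_1)\equiv A(v)\varphi(\zeta_1)\equiv0,\qquad A(u)\varphi(w)\equiv-A(u)\varphi(u).
$$

The first and third relations hold because $A(u)\varphi(z)$ and $A(u)\varphi(v)$ are linear in $\xi_2$. The second uses (B.1) and then linearity in $\xi_1$.

Only the forms $B(u,\dots,u)$, with $B$ symmetric and $K$-linear, are left. For these, (B.1) and the third relation give

$$
0\equiv B(u,v,\dots,v)\equiv B(u,\dots,u)+(K-1)B(u,\dots,u,w)\equiv(2-K)\,B(u,\dots,u).
$$

Since $K\ne2$, the proof is complete. ∎

### B.2. Bias analysis: proof of Theorem 4.1

Assume $\|F\|_{C^m}\le1$ and put $G=T_{\Gamma'}F$.

The map $S_k(x)$ is a smooth function of the tangent plane at $x$. By the preceding proof, it is onto for every plane on which $|u_\ell|\ge|u|/L$ for all $\ell$. These planes form a compact set, so $S_k^+=S_k^\top(S_kS_k^\top)^{-1}$ is uniformly smooth.

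By induction in (2.1), the coefficients of $P_k$ are linear combinations of derivatives of $F$ of order at most $k$, with uniformly smooth coefficients. Since $\kappa-1\le K$, we obtain

$$
G(y)=\sum_{|\alpha|\le K}g_\alpha(y_1)y^\alpha,\qquad \|g_\alpha\|_{C^{m-K}}\le C,\qquad \operatorname{supp}g_\alpha\subset B(0,L+1). \tag{B.2}
$$

Note that $m-K\ge\max(\kappa,r)$. Moreover, $G$ is multi-affine in the views $\ell>j$, because $a(y)$ depends only on $y_1$.

For $x\in\Gamma'$, we have $a(x+\xi)=x+\Lambda_1\xi_1+O(|\xi|^2)$. It follows that $G-F$ and its full gradient vanish on $\Gamma'$. Also, step $k$ of (2.1) leaves the Taylor terms of degree below $k$ unchanged and adds $S_k(x)P_k(x;\cdot)$ to $[G_{k-1}]_k(x)$. Hence $[G]_k=0$ on $\Gamma'$ for $2\le k<\kappa$. Since $X$ is within $\delta$ of $\Gamma'$, (B.2) yields

$$
|G(X)-F(X)|\le C\delta^2,\qquad \|[G]_k(X)\|\le C\delta\quad(2\le k<\kappa).
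$$

By Lemma A.1, $\mathbb EG(Y)=\mathbb EG(X+\bar\xi)$. Expand at $X$ to order $\kappa-1$. The centered monomials, which include all linear terms, have conditional mean zero by (3.1). The other nonconstant terms contribute $O(\delta\sigma^2)$. The remainder is at most $C|\bar\xi|^\kappa(1+|\bar\xi|)^K$, which has mean $O(\sigma^\kappa)$. ∎

### B.3. Variance analysis: proof of Theorem 4.2

Let $P$ be the law of $Y$. Let $Z_n$ be the supremum of $|(P_n-P)(g(y_1)y^\alpha)|$ over $|\alpha|\le K$ and over $g$ supported in $B(0,L+1)$ with $\|g\|_{C^r}\le1$. Fourier inversion and the Cauchy–Schwarz inequality give

$$
\mathbb EZ_n^2\le C\sum_{|\alpha|\le K}\int_{\mathbb R^r}\frac{\mathbb E\big|(P_n-P)(e^{\mathrm i\langle\omega,y_1\rangle}y^\alpha)\big|^2}{(1+|\omega|^2)^{r}}\,d\omega\le\frac Cn .
$$

Put $\varepsilon=\sigma^\kappa+Z_n+n^{-1/2}$. We show deterministically that $\|\hat\nu-\nu\|_*\le C\varepsilon$, and may assume $\varepsilon\le1$. Write

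$$
\delta_t=d_H(\hat\Gamma^t,\Gamma),\qquad \eta_t=\|\hat\nu_t-\nu\|_*,\qquad b=2/N .
$$

For $G\in\mathcal G$, Lemma A.1 and a Taylor expansion give $|PG-\nu G|\le C\sigma^2$. Since $\nu$ is a candidate in the first step, $\hat\nu_0$ and $\nu$ differ by at most $C\varepsilon^{2/\kappa}$ on $\mathcal G$. Lemma A.2(i) then gives $\delta_0\le C\varepsilon^b$.

The law $\nu$ is also a candidate in each later step. Theorem 4.1, (B.2) and Lemma A.2(ii) therefore give

$$
\eta_{t+1}\le C(\varepsilon+\sigma^2\delta_t+\delta_t^2),\qquad \delta_{t+1}\le C\eta_{t+1}^{1-b/2}.
$$

These bounds hold simultaneously for all pilots, so the reuse of data is harmless.

Since $\sigma^2\le\varepsilon^b$, a bound $\delta_t\le C\varepsilon^e$ with $e\ge b$ implies

$$
\eta_{t+1}\le C\varepsilon^{\min(1,\,e+b)},\qquad \delta_{t+1}\le C\varepsilon^{\min(1-b/2,\;e+b/2)}.
$$

After $N-1$ iterations the exponent of $\delta_t$ has reached $1-b/2$, so $\eta_N\le C\varepsilon$. This proves (i). Parts (ii) and (iii) follow from Lemmas A.3 and A.2 and Jensen's inequality. ∎

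### B.4. Proofs of Theorem 4.3 and Corollary 4.4

We use the theorem of Dvoretzky, Wald and Wolfowitz [8]. Let $\mu_a$ be finitely many finite atomless signed measures, and let $w_i\ge0$ be finitely many measurable functions with sum one. Then there is a measurable partition $(B_i)$ such that $\mu_a(B_i)=\int w_i\,d\mu_a$ for all $a,i$.

To *round* a point in a simplex means to replace it by a random vertex, with probabilities given by its barycentric coordinates. The rounding error has mean zero, and the probabilities are affine in the point.

**Lemma B.1.** *Let $X,X'$ have bounded atomless laws on $\mathbb R^{rK}$, and let $W,W'$ be random labels in a finite set. Suppose that*

$$
\mathbb E[A(X);\,W=i]=\mathbb E[A(X');\,W'=i]
$$

*for all $i$ and all multi-affine $A$. Suppose also that, for each $i$ and $\ell$, one ball of radius $c_r\sigma$ contains both $X_\ell$ on $\{W=i\}$ and $X_\ell'$ on $\{W'=i\}$, where $c_r>0$ is a small constant. Then there are centered noise vectors, bounded by $\sigma$ and independent given the signal, for which $Y$ and $Y'$ have the same law.*

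*Proof.* Apply [8] with $w_i(x)=\mathbb P(W=i\mid X=x)$. As the measures, take the law of $X$ multiplied by each multi-affine monomial and by each indicator $1\{w_i=0\}$. This makes $W$ a function of $X$ while preserving the hypotheses. Do the same for $W'$.

Enclose each ball in a simplex of diameter $\sigma$. Given the label, round the views independently in their simplices. The probability of any choice of vertices is multi-affine in the signal, so the observed laws agree. ∎

**Step 1: the manifolds.** Let $\mathbb T$ be the flat $d$-torus with first period $20$ and all other periods $10$. Let $\varrho_0$ be its uniform density. Let $\gamma:\mathbb T\to\mathbb R^{2d}$ be a product of smooth, simple, closed, unit-speed plane curves, each straight on $[0,3]$. Then $\gamma$ is an isometric embedding and is affine on $U=(1,2)^d$.

Take $\iota_\ell=(\gamma,0)$ for $\ell<K$ and $\iota_K=(\gamma,f)$, padded with zeros if necessary. Let $I=\{2,\dots,K\}$ if $j=1$, and $I=\{1,\dots,K\}$ if $j=2$. In both cases $|I|=\kappa-1$. On $U$, a multi-affine function of the views in $I$ has the form $P+Qf$, for polynomials with $\deg P\le\kappa-1$ and $\deg Q\le\kappa-2$.

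We next choose $f$ and a differential operator $\mathcal D$ on $U$, whose order we call $q$. For (a), take $f=0$ and $\mathcal D=\partial_1^\kappa$. For (b), take $f=\tau f_0$ with $f_0\in C^\infty(\mathbb T)$ and a small constant $\tau>0$. We arrange that

$$
\mathcal D(P+Qf)=Q\quad\text{for all such }P,Q. \tag{B.3}
$$

If $d\ge\kappa$, let $f_0=\sum_{i\le\kappa}\log t_i$ on $U$. Define $v_i(t)=e^{2\pi\mathrm i\,i/\kappa}t_i$ for $i\le\kappa$, and $v_i=0$ otherwise. For small complex $z$,

$$
f_0(t+zv(t))=f_0(t)+\log(1-(-z)^\kappa).
$$

Thus (B.3) holds, with $q=\kappa$, for

$$
\mathcal DG(t)=\frac{(-1)^{\kappa+1}}{\tau\,\kappa!}\operatorname{Re}D^\kappa G(t)[v(t),\dots,v(t)].
$$

For arbitrary $d$, let $f_0=e^{t_1}$ on $U$. Then $\partial_1^\kappa(P+Qf)=\tau e^{t_1}(1+\partial_1)^\kappa Q$. So (B.3) holds, with $q=2\kappa-2$, for $\mathcal D=\tau^{-1}R(\partial_1)\,e^{-t_1}\partial_1^\kappa$. Here $R$ is the Taylor polynomial of $(1+z)^{-\kappa}$ of degree $\kappa-2$.

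**Step 2: matching local moments.** Fix $\psi\in C_c^\infty(U)$, to be chosen in Step 4. Let $s=c\sigma$ and $\varepsilon=cs^q$. Let $\phi$ be a smooth probability density supported in $[-1,1]^d$ and positive on $[-\frac12,\frac12]^d$, and put $\phi_s=s^{-d}\phi(\cdot/s)$. Choose $u_\alpha\in C_c^\infty((-\frac12,\frac12)^d)$ with $\int u_\alpha z^{\alpha'}dz=1\{\alpha=\alpha'\}$ for $|\alpha|,|\alpha'|\le\kappa$. Define

$$
m_\alpha(w)=\int\psi(w+sz)\phi(z)z^\alpha\,dz,\qquad
\chi_w(t)=s^{-d}\sum_{|\alpha|\le\kappa}m_\alpha(w)\,u_\alpha\Big(\frac{t-w}s\Big).
$$

Then $\chi_w$ and $\psi\,\phi_s(\cdot-w)$ have the same moments up to degree $\kappa$. Also $\int\chi_w\,dw=\psi+O(s)$ in every $C^k$ norm.

Consider two joint densities for a latent point $t$ and a label $W=w$ in $\mathbb T$:

$$
p'(t,w)=\varrho_0\,\phi_s(t-w),\qquad p(t,w)=p'(t,w)+\varepsilon\varrho_0\,\mathcal D^*\chi_w(t).
$$

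Since $|\mathcal D^*\chi_w|\le Cs^{-d-q}$, we have $p\ge p'/2$. Since $\mathcal D1=0$, the function $p$ integrates to one. Its latent marginal is $\varrho_0(1+\varepsilon\mathcal D^*\psi+O(\varepsilon s))$ in every $C^k$ norm.

The unprimed model uses $(p,f)$. The primed model uses $(p',f')$, where $f'=0$ for (a) and $f'=f+\varepsilon\psi$ for (b). We claim that the multi-affine moments of the views in $I$ agree at every label $w$.

If $\phi_s(\cdot-w)$ vanishes on $\operatorname{supp}\psi$, the two models coincide at that label. Otherwise its support lies in $U$, and we need

$$
\int(P+Qf)\,p(t,w)\,dt=\int(P+Qf')\,p'(t,w)\,dt. \tag{B.4}
$$

For (a), this follows from $\mathcal DP=0$. For (b), (B.3) and moment matching show that both sides equal $\int(P+Qf)p'\,dt+\varepsilon\varrho_0\int Q\chi_w\,dt$.

**Step 3: the noise.** If $j=2$, merge the labels into finitely many cells of diameter at most $s$, and apply Lemma B.1.

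If $j=1$, let the first sensor report $Y_1=(\gamma(W),0)$. In each model, redefine $\iota_1(t)=\mathbb E[Y_1\mid t]$. The functions $t\mapsto s^dp(t,t-sz)$ and $t\mapsto s^dp'(t,t-sz)$ are smooth uniformly in $s$ and $z$. Hence $\iota_1=(\gamma,0)+O(s)$ in every $C^k$ norm, and $|\xi_1|\le\sigma$. Round each other view independently in one fixed large simplex. By (B.4), $(W,Y_2,\dots,Y_K)$ has the same law in the two models.

In both cases the clean laws belong to $\mathcal C$ when the class constants are large.

**Step 4: separation.** Put $\omega=2\pi/20$. The first positive eigenvalue of $\mathbb T$ is $\omega^2$. Its eigenfunctions are the multiples of $\varphi=\cos(\omega t_1+b)$, $b\in\mathbb R$. We bound the perturbed eigenvalue from above by the Rayleigh quotient of an unperturbed eigenfunction. Recentering that function costs only $O(\varepsilon^2)$.

For (a), take $b=0$. Since $|\nabla\varphi|^2-\omega^2\varphi^2=-\omega^2\cos2\omega t_1$, the unprimed model satisfies

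$$
\lambda_1(\mathcal L_{K,\beta})\le\omega^2-\frac{\varepsilon\beta\omega^2}{\int\varphi^2}\int\psi\,\partial_1^\kappa\cos(2\omega t_1)\,dt+O(\varepsilon s).
$$

Choose $\psi$ so that the second term is negative. This separates the eigenvalues by $c\varepsilon$, and Lemma A.3 then separates the laws.

For (b), the graphs of $f$ and $f+\varepsilon\psi$ are at Hausdorff distance at least $c\varepsilon$. The metric of view $K$ is $\mathrm{Id}+df\otimes df$. Let $\varphi_\tau$ be a normalized first nonconstant eigenfunction for $f=\tau f_0$. Along a sequence $\tau\to0$, it converges in $C^2$ to a nonzero multiple of some $\varphi$.

Differentiate the Rayleigh quotient of $\varphi_\tau$ as $f$ moves in the direction $\psi$, and divide by $\tau$. The result converges to a positive multiple of

$$
\begin{aligned}
&\int\Big[\langle\nabla f_0,\nabla\psi\rangle\big(|\nabla\varphi|^2-\omega^2\varphi^2\big)-2\,\partial_1f_0\,\partial_1\psi\,|\nabla\varphi|^2\Big]dt\\
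&\qquad=\omega^2\int\psi\Big[\partial_1^2f_0+\cos(2\omega t_1+2b)\sum_{i\ge2}\partial_i^2f_0\Big]dt .
\end{aligned}
$$

For either choice of $f_0$, the last bracket does not vanish identically on $U$. Fix $\psi$ to make the integral negative, and then fix a small $\tau$ in the sequence. It follows that $\lambda_1'\le\lambda_1-c\varepsilon$ for small $\sigma$.

**Step 5: two accurate views when $K=2$.** Here we use the classical ambiguity between the two regression lines [12]. Let $\gamma(t)=(\cos t_i,\sin t_i)_{i\le d}$. Let $t$ be uniform, and put $t'=t+sz$ with $z$ independent and uniform on $\{\pm1\}^d$. Observe $Y=(\gamma(t),\gamma(t'))$.

With $t$ as the latent point, the embeddings are $(\gamma,(\cos s)\gamma)$. With $t'$ as the latent point, they are $((\cos s)\gamma,\gamma)$. In each model one view is noiseless, and the other has centered noise bounded by $Cs\le\sigma$. The eigenvalues, laws and supports differ by at least $cs^2$. This completes the proof of Theorem 4.3.

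For Corollary 4.4, only the lower bound $n^{-1/2}$ remains. Use noiseless data on $\mathbb T$ with $f=0$, and the densities $\varrho_0$ and $\varrho_0(1\pm cn^{-1/2}\cos2\omega t_1)$. Their $\chi^2$ divergence is $O(c^2/n)$. For a suitable sign, the calculation in Step 4 separates their eigenvalues, and hence their laws, by order $n^{-1/2}$. Le Cam's two-point bound concludes. ∎

## Appendix C. Proofs of results in Section 5

### C.1. Proof of Theorem 5.1

Put $\Psi=\max_\ell p_\ell\sigma_\ell^2/n$. The losses are bounded, so we may assume that $\sigma+\Psi+n^{-1}$ is small. Split the sample into three parts of comparable size.

**A rough subspace.** Write the first part of view 1 as a matrix $\mathbf Y=\mathbf X+\boldsymbol\Xi$, with one column per sample. Let $\Pi$ project onto its $\min(r,p_1)$ leading left singular vectors. Since $\mathbf X$ has rank at most $r$,

$$
\|(\mathrm{Id}-\Pi)\mathbf X\|\le2\|\boldsymbol\Xi\|.
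$$

A net argument gives $\|\boldsymbol\Xi\|\le C\sigma_1(\sqrt n+\sqrt{p_1})$. Hoeffding's inequality gives $|\mathbf X^\top v|\ge c\sqrt n|v|$ on $V_1$. Both hold with probability $1-Ce^{-cn}$, and together they imply $|\Pi v|\ge|v|/2$ on $V_1$. If $j=2$, do the same for view 2. We condition on these events.

**Removing its bias.** Cover the ball of radius $L+1$ in the range of $\Pi$ by a bounded number of disjoint cubes $Q_i$, with centers $c_i$ and a small fixed side $\tau$. For $\ell\ne1$, (3.1) gives

$$
b_i:=\mathbb E[Y_\ell;\ \Pi Y_1\in Q_i]=\mathbb E[X_\ell;\ \Pi Y_1\in Q_i]\in V_\ell .
$$

Let $v\in V_\ell$ be a unit vector. By Assumption 3.1(c), $\langle v,X_\ell\rangle=\varphi(\Pi X_1)$ for a $2L$-Lipschitz function $\varphi$ bounded by $L$. Extend $\varphi$ to the range of $\Pi$ with the same bounds. Then

$$
\sum_i\varphi(c_i)\langle v,b_i\rangle\ge\mathbb E\langle v,X_\ell\rangle^2-C(\tau+\sigma)\ge\frac1{2L}.
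$$

So the matrix with columns $b_i$ has range $V_\ell$, and its nonzero singular values are at least $c$. Every unit vector of $V_\ell$ is thus a combination of the $b_i$ with bounded coefficients.

Let $\hat V_\ell$ be the span of the empirical versions $\hat b_i$ computed from the second part. If $j=2$, construct $\hat V_1$ in the same way from view 2. If $j=1$, take $\hat V_1=\mathbb R^{p_1}$. All these spaces have dimension at most a constant $r'\ge r$.

Let $\varsigma$ be the largest distance, over all $\ell$, from a unit vector of $V_\ell$ to $\hat V_\ell$. Since $\mathbb E|\hat b_i-b_i|^2\le C(1+p_\ell\sigma_\ell^2)/n$, we have $\mathbb E\varsigma^2\le C(n^{-1}+\Psi)$.

**Estimation.** Project the third part onto the spaces $\hat V_\ell$. On the event $\varsigma\le1/2$, the projected data satisfy Assumptions 3.1 and 3.2 in dimension $r'$, with enlarged constants. The projection restricted to $V_\ell$ has singular values in $[\sqrt{1-\varsigma^2},1]$, so it is within $\varsigma^2$ of an isometry. The projected clean law is therefore within $C\varsigma^2$ of some $O_*\nu$.

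Apply Theorem 4.2 conditionally, and note that $\mathbb P(\varsigma>1/2)\le4\,\mathbb E\varsigma^2$. The eigenvalue bounds follow from Lemma A.3 and invariance under $O$. ∎

### C.2. Proof of Theorem 5.3

In this subsection, $C$ depends only on $d,r,L$. The main tool is a Newton-type series that uses a new view at each order.

**Lemma C.1.** *There is $\rho_0>0$ with the following property. Let $\gamma$ be the chart at $x$, and put $z_\ell(y)=D\gamma_\ell(0)^+(y_\ell-x_\ell)$. Let $F$ be holomorphic and bounded by one on the polydisc of radius $\rho\le\rho_0$, and real at real points. For any distinct views $\ell_1,\dots,\ell_k$, there is a real polynomial*

$$
N(y)=\sum_{a=0}^kc_a[z_{\ell_1}(y),\dots,z_{\ell_a}(y)]
$$

*such that $|F(t)-N(\gamma(t))|\le(C|t|/\rho)^{k+1}$. Each $c_a$ is multilinear, and its coefficients have absolute sum at most $(C/\rho)^a$.*

*Proof.* Write $z_\ell(\gamma(t))=M_\ell(t)t$, where $M_\ell(t)=\int_0^1D(z_\ell\circ\gamma)(ut)\,du$. Since $M_\ell(0)=\mathrm{Id}$, Cauchy's estimates give $\|M_\ell-\mathrm{Id}\|\le1/2$ on a polydisc of radius $\rho_0$.

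Set the coordinates of $t$ to zero one at a time and apply Schwarz's lemma. This gives $F(t)=F(0)+\sum_it_iF_i(t)$, with $F_i$ holomorphic and bounded by $2/\rho$ on the same polydisc. Substitute $t=M_{\ell_1}(t)^{-1}z_{\ell_1}(\gamma(t))$. The coefficient functions of $z_{\ell_1}$ then have supremum norms summing to at most $C/\rho$. Repeat for each of them with $\ell_2$, and so on. The remainder bound follows from $|z_\ell(\gamma(t))|\le C|t|$. ∎

**The estimator.** We may assume that $\sigma=\sigma_0$, a small constant fixed below, and that $K$ and $n$ are large. Relabel so that view 1 is accurate and view 3 is the target. Take $k\ge2$ with $2k+1\le K$, and put

$$
A=\{2,\dots,k+1\},\qquad B=\{k+2,\dots,2k+1\}.
$$

Consider the functions $1_Q(y_1)y^\alpha$. Here $y^\alpha$ is a multi-affine monomial in the views $A\cup B$, and $Q$ is a closed ball of radius $3\sigma_0$ centered on a finite $\sigma_0$-net of $B(0,L)$. Choose an admissible model whose expectations of these functions are nearest to their empirical means in the maximum norm, up to $n^{-1/2}$. Output its third manifold.

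Let $\eta$ be the largest discrepancy between the expectations under the fitted and true models. There are at most $C^k$ monomials, each bounded by $C^k$. Hence $\mathbb E\eta\le C_{\sigma_0}C^kn^{-1/2}$. We prove that any two admissible models with discrepancy $\eta$ satisfy

$$
d_H(\Gamma_3,\Gamma_3')^{d+2}\le C_{\sigma_0}(2^{-k}+C^k\eta). \tag{C.1}
$$

The upper bound then follows from Jensen's inequality, on taking the largest $k$ with $2k+1\le K$ and $C^k\le n^{1/4}$.

**Localization.** We may assume $\eta\le\sigma_0^{d+1}/(2L)$, since otherwise (C.1) is trivial. Fix $x'\in\Gamma'$ and a ball $Q$ centered within $\sigma_0$ of $x_1'$. Put $\mu=\mathbb P(X\in\cdot\,,\,Y_1\in Q)$, and define $\mu'$ likewise.

By Lemma A.1, the multi-affine moments of $\mu$ and $\mu'$ in $A\cup B$ differ by at most $\eta$. Also $\mu'=\nu'$ on $\{|y_1-x_1'|\le\sigma_0\}$, so $\mu'$ has mass at least $\sigma_0^d/L$. Hence $\mu\ne0$, and the two barycenters are within $C\sigma_0$ in every view of $A\cup B$. Each support has diameter at most $C\sigma_0$ in each view. Fix $x\in\operatorname{supp}\mu$. In every view of $A\cup B$, both supports then lie within $C\sigma_0$ of both $x$ and $x'$.

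**Approximate equations for $\Gamma$.** Let $\gamma$ and $\gamma'$ be the charts at $x$ and $x'$. For $\ell\in A\setminus\{2\}$, apply Lemma C.1 with $\rho=\rho_0$ to the coordinates of $\gamma_\ell$. Use the views $A\setminus\{\ell\}$, starting with view 2. Call the result $N_\ell$, and put $G_\ell(y)=y_\ell-N_\ell(y)$. Then $|G_\ell|\le(C\sigma_0)^k$ on $\operatorname{supp}\mu$.

For $i\in A$ and small complex $t$, we have $|z_i(\gamma'(t))|\le C(\sigma_0+|t|)$. Summing a geometric series shows that $|G_\ell\circ\gamma'|\le C$ on a polydisc whose radius is independent of $k$ and of the small constant $\sigma_0$.

Apply Lemma C.1 to $G_\ell\circ\gamma'$, now in the chart $\gamma'$ and with the views $B$. This gives a polynomial $H_\ell$ with $|H_\ell-G_\ell|\le(C\sigma_0)^k$ on $\operatorname{supp}\mu'$, and $|H_\ell|\le C$ on both supports.

Since $A$ and $B$ are disjoint, $\langle G_\ell,H_\ell\rangle$ is multi-affine. Its coefficients have absolute sum at most $C^k$. Therefore

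$$
\int|G_\ell|^2d\mu'\le\Big|\int\langle G_\ell,H_\ell\rangle\,d\mu\Big|+C^k\eta+(C\sigma_0)^k\le C^k\eta+(C\sigma_0)^k. \tag{C.2}
$$

**From equations to distance.** Let $y\in\operatorname{supp}\mu'$. By the inverse function theorem, there is a real $t$ with $|t|\le C\sigma_0$ and $z_2(\gamma(t))=z_2(y)$. Put $\delta=\max_{\ell\in A\setminus\{2\}}|y_\ell-\gamma_\ell(t)|$. The terms of order zero and one in $N_\ell$ agree at $y$ and $\gamma(t)$. Hence

$$
|N_\ell(y)-N_\ell(\gamma(t))|\le\sum_{a\ge2}a\,C^a\sigma_0^{a-1}\delta\le\delta/2 .
$$

It follows that

$$
\operatorname{dist}(y_3,\Gamma_3)\le\delta\le2\max_\ell|G_\ell(y)|+2(C\sigma_0)^k.
$$

Now fix $\sigma_0$ small and sum (C.2) over $\ell$. We obtain

$$
\int\operatorname{dist}(y_3,\Gamma_3)^2\,d\mu'\le2^{-k}+C^k\eta.
$$

Let $D=\operatorname{dist}(x_3',\Gamma_3)$, so that $D\le C\sigma_0$. The integrand is at least $D^2/4$ on $\{|y_1-x_1'|\le cD\}$, and this set has $\mu'$-measure at least $cD^d$. Since $x'$ was arbitrary, exchanging the two models proves (C.1).

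**The lower bound.** Let $t$ be uniform on $(\mathbb R/2\pi\mathbb Z)^d$, and let every view be $(\cos t_i,\sin t_i)_{i\le d}$. Give the target view one more coordinate, equal to $f=0$ in one model and to $f'=e^{-M}\cos Mt_1$ in the other. Here $M=\lceil C_1K/\sigma\rceil$ with $C_1$ large. Both laws satisfy Assumption 5.2(a) and (b). Their target manifolds are at Hausdorff distance $e^{-M}$.

Let $U$ be a sum of independent uniform variables on $[-\pi/(M+i),\pi/(M+i)]$, for $|i|<K$, independent of $t$. Then $|U|\le4\pi K/M$, and the characteristic function of $U$ vanishes at each $M+i$. The label $W=t+Ue_1$ is independent of $U$.

A multi-affine function of the views equals $P+Qf$ in one model and $P+Qf'$ in the other, where $Q$ is a trigonometric polynomial of degree less than $K$ in $t_1$. By the choice of $U$,

$$
\mathbb E[Q(t)\cos Mt_1\mid W]=0.
$$

Merge the labels into small cells and apply Lemma B.1. This makes the two models indistinguishable, with all noise vectors bounded by $\sigma$. Hence $R_{n,K}\ge e^{-M}/2\ge e^{-CK/\sigma}$. ∎
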